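# Near-Optimal Tests of Relative Dependency in the Blackwell Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative dependency test of Bounliphone et al. asks whether a source $X$ depends more strongly on a target $Y$ or on a target $Z$. Its answer changes with the kernels. We study the kernel-free form of the question. The null hypothesis is that $Y$ is at least as informative about $X$ as $Z$ is, in Blackwell's sense, and the alternative is that the deficiency is at least $\varepsilon$. We give polynomial-time tests and lower bounds in two settings, for $\varepsilon$ below a constant.

For arbitrary laws on alphabets of sizes $a,b,c\ge3$, a sample of size
$$\frac{b+c\min(a,b)+\sqrt{abc}}{\varepsilon^2}+\frac{(a^2bc^2)^{1/3}}{\varepsilon^{4/3}}$$
is sufficient, and it is necessary when $b\ge\min(a,c)$, both up to logarithmic factors.

On unit cubes, suppose that $(X,Y)$ and $(X,Z)$ have $s$-Hölder densities, $s\le1$, bounded above and away from zero. The minimax separation rate is then $n^{-s/(2s+d_*)}$ up to logarithmic factors, where
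$$d_*=\max\Big\{d_Y,\ d_Z+\frac{2sd}{2s+d},\ \frac{d_X+d_Y+d_Z}{2}\Big\},\qquad d=\min(d_X,d_Y).$$

## 1 Introduction

This article takes up a question of Bounliphone et al. (2016): given observations of $(X,Y,Z)$, which of the two targets is more strongly related to the source $X$? Those authors compare two Hilbert-Schmidt Independence Criteria (HSIC). In their medical application, the source is the location of a tumor and the targets are two kinds of genomic measurement.

A difference of HSIC values does not determine which measurement says more about the source. Let $X$ be a fair bit and let $Y=(X,U)$, where $U$ is independent of $X$ and uniform on $m$ points. With the kernel $\mathbf 1\{y=y'\}$ on each space, $\mathrm{HSIC}(X,Y)=\mathrm{HSIC}(X,X)/m$. For large $m$, the HSIC test therefore prefers a noisy copy of $X$ to $Y$, although $Y$ determines $X$.

Blackwell (1953) gave the comparison that involves no choice of dependence measure. The target $Y$ is at least as informative as $Z$ if a random transformation of $Y$ has the same joint law with $X$ as $Z$ has. We determine how much data is needed to test this relation.

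The first result (Theorem 1) concerns arbitrary laws on finite alphabets. Suppose that $X$ takes $a$ values, both targets take $k$ values, and the separation is a small constant. Up to logarithms, the sample complexity is
$$ak\quad(a\le k),\qquad k^2\quad(k\le a\le k^{3/2}),\qquad ka^{2/3}\quad(a\ge k^{3/2}).$$
Testing is thus as hard as learning both joint laws for a small source, and polynomially easier for a large one.

The second result (Theorem 5) concerns Hölder densities of order $s\le1$ that are bounded above and below. For three real variables with Lipschitz densities, the rate is $n^{-3/11}$ up to logarithms. This lies strictly between the rates $n^{-1/3}$ for testing independence and $n^{-1/4}$ for estimating a bivariate density.

Later work on relative comparisons has mainly concerned models and a fixed discrepancy (Jitkrittum et al., 2018; Gerber and Polyanskiy, 2024; Aiyer et al., 2026). Darrin et al. (2024) use a surrogate for deficiency to compare embeddings. The closest minimax results concern closeness and independence (Chan et al., 2014; Diakonikolas and Kane, 2016), conditional independence (Canonne et al., 2018; Neykov et al., 2021), and membership in a known cone (Juditsky and Nemirovski, 2002). Conditional independence of $X$ and $Z$ given $Y$ is a smaller null than ours. For example, it excludes two independent noisy replicates of $X$. In our problem the transformation is unobserved, and the relevant cone is known only through samples. We know of no earlier determination of these rates.

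Several of our tools are borrowed:

- We use a cross-sample statistic, as in Shekhar et al. (2022).
- We downweight heavy cells in the test, and use heavy cells as noise in a lower bound, as in Diakonikolas and Kane (2016).
- We use Maurey's rounding argument (Pisier, 1981), and a convex hull estimate in the manner of Ball and Pajor (1990).
- The idea that stationary points of a noisy quadratic suffice is from Loh and Wainwright (2015).
- The lower bounds use moment matching (Lepski et al., 1999; Wu and Yang, 2016).

The main new step in the upper bounds controls the statistic for all transformations at once, with too few observations to learn either joint law.

Section 2 formalizes the problem. Sections 3 and 4 construct the tests, and Section 5 relates them to kernel statistics. The lower bounds are derived in Appendix A.

## 2 Motivation and Background Material

We observe independent copies of $(X,Y,Z)$. Nothing is assumed about the dependence between $Y$ and $Z$ given $X$.

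**Problem 1 (Relative dependency in the Blackwell order).** Is $Y$ at least as informative about $X$ as $Z$ is?

### 2.1 The Blackwell Order and the Deficiency

For a Markov kernel $T$, let $T(Y)$ be its output on input $Y$. We call $Z$ a *garbling* of $Y$ if $(X,T(Y))$ and $(X,Z)$ have the same law for some $T$. The *deficiency* (Le Cam, 1964), weighted here by the law of $X$, is
$$\delta=\inf_T\ \mathrm{TV}\big(\mathrm{law}(X,T(Y)),\ \mathrm{law}(X,Z)\big).$$

Consider any decision problem about $X$ with payoffs in $[0,1]$. An observer of $Z$ can outperform an observer of $Y$ by at most $\delta$, because the latter can simulate $T(Y)$. On finite alphabets, the minimax theorem shows that some problem attains $\delta$. There, $Z$ is a garbling of $Y$ exactly when every dependence measure that obeys data processing in the target ranks $Y$ at least as high as $Z$.

For alphabets of sizes $a,b,c$, let $P$ be the $a\times b$ table of $(X,Y)$ and $Q$ the $a\times c$ table of $(X,Z)$. Write $p_x$ for their common row sums. Then
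$$\delta=\tfrac12\min_T\|\Delta(T)\|_1,\qquad \Delta(T)=Q-PT,$$
where $T$ ranges over $b\times c$ stochastic matrices. We identify a map $\tau:[b]\to[c]$ with its zero-one matrix.

### 2.2 Statistical Hypothesis Testing

We test
$$\mathcal H_0:\ Z\text{ is a garbling of }Y\qquad\text{against}\qquad\mathcal H_1:\ \delta\ge\varepsilon .$$
The sample complexity $n^*(\varepsilon)$ is the least number of observations for which some test has both error probabilities at most $1/3$, uniformly over the model.

The letter $C$ denotes large constants that may change between occurrences. They are absolute for finite alphabets, and depend on the model parameters in the continuous case.

### 2.3 Concentration Inequalities

Besides the Hoeffding and Chernoff bounds, we use two standard facts (Boucheron et al., 2013, Chapter 2 and Theorem 6.10).

**(B)** If $N_i$ are independent Poisson variables with means $\mu_i$, then with probability at least $1-2e^{-t}$,
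$$\Big|\sum g_i(N_i-\mu_i)\Big|\le\Big(2t\sum g_i^2\mu_i\Big)^{1/2}+t\max|g_i| .$$
Also, $\Pr(|N_i-\mu_i|>u)\le2\exp\{-u^2/(2\mu_i+2u/3)\}$.

**(T)** A convex 1-Lipschitz function of independent variables in $[-h,h]$ exceeds its mean by more than $h\sqrt{8t}$ with probability at most $e^{-t}$.

## 3 A test of relative dependency on finite alphabets

Put
$$N=\frac{b+c\min(a,b)+\sqrt{abc}}{\varepsilon^2}+\frac{(a^2bc^2)^{1/3}}{\varepsilon^{4/3}} .$$

**Theorem 1.** *There are absolute constants $C,\varepsilon_0>0$ such that the following holds for $a,b,c\ge3$ and $0<\varepsilon\le\varepsilon_0$, in the model of all laws on $[a]\times[b]\times[c]$.*

1. *For $0<\alpha\le1/3$, a polynomial-time test using at most $CN\log^2(abc/\alpha)$ observations has both error probabilities at most $\alpha$.*
2. *If $b\ge\min(a,c)$, then $n^*(\varepsilon)\ge N/(C\log^{12}(abc))$.*

Polynomial time means polynomially many arithmetic operations and linear programs, of size polynomial in the sample size. This section proves part 1. Part 2 is proved in Appendix A.2.

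### 3.1 A simple test via the empirical deficiency

Let $\hat\delta$ be the deficiency of the empirical law of $n$ observations. It is the value of a linear program.

**Proposition 2.** *With probability at least $1-\alpha$,*
$$|\hat\delta-\delta|\le C\sqrt{\frac{ac+b\log c+\log(1/\alpha)}{n}} .$$

*Proof.* By convexity,
$$|\hat\delta-\delta|\le\tfrac12\|\hat Q-Q\|_1+\tfrac12\max_\tau\|(\hat P-P)\tau\|_1 .$$
The last term is the largest empirical error over the events $\{(X,\tau(Y))\in E\}$, of which there are at most $2^{ac}c^b$. The first term is treated in the same way. Apply Hoeffding's inequality and a union bound. ∎

Rejecting when $\hat\delta>\varepsilon/2$ proves part 1 for $a\le b$. For $a>b$ we must avoid the term $ac$.

### 3.2 The test statistic and its minimization

From $6n$ observations take three disjoint subsamples, numbered $0,1,2$, with independent Poisson$(n)$ sizes. If a size exceeds $2n$, the test accepts. This has probability at most $3e^{-n/3}$. Let $\hat P_i,\hat Q_i$ be the count tables of subsample $i$ divided by $n$.

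Given weights $0<w_{xz}\le ac$, which may depend on subsample 0, write
$$\langle A,B\rangle=\sum_{x,z}w_{xz}A_{xz}B_{xz},\qquad\|A\|^2=\langle A,A\rangle .$$
The statistic is
$$S(T,T')=\langle\hat Q_1-\hat P_1T,\ \hat Q_2-\hat P_2T'\rangle .$$
The function $S(T,T)$ need not be convex. We seek only an approximate stationary point in a polytope $\mathcal K$ of stochastic matrices, using the Frank–Wolfe method.

**Algorithm 1.**

1. Reject if $\mathcal K$ is empty. Otherwise take any $T\in\mathcal K$.
2. Find $T'\in\mathcal K$ maximizing the affine function $g=2S(T,T)-S(T,T')-S(T',T)$.
3. If $g>\varepsilon^2/10$, replace $T$ by $T+\eta(T'-T)$, with $\eta=\varepsilon^2/(1280ac)$, and return to step 2.
4. Reject if and only if $S(T,T)>\varepsilon^2/2$.

For a pair $T,T'$ we always write $r=\max(\|\Delta(T)\|,\|\Delta(T')\|)$. Our goal is the uniform bound
$$|S(T,T')-\langle\Delta(T),\Delta(T')\rangle|\le\frac{r^2}{8}+\frac{\varepsilon^2}{20}\qquad\text{for all }T,T'\in\mathcal K.\tag{1}$$

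**Lemma 3.** *Algorithm 1 stops after $O(a^2c^2/\varepsilon^4)$ steps. Suppose that (1) holds. The algorithm then rejects if $\|\Delta(T)\|^2\ge4\varepsilon^2/5$ throughout $\mathcal K$. It accepts if $\|\Delta(T^*)\|\le\varepsilon/100$ for some $T^*\in\mathcal K$.*

*Proof.* We have $|S|\le16ac$. Each step lowers $S(T,T)$ by at least $\eta g-64ac\eta^2\ge\eta\varepsilon^2/20$, which bounds the number of steps.

In the first case, (1) gives $S(T,T)\ge0.65\varepsilon^2$.

In the second case, let $T$ be the final point and take $T'=T^*$. The stopping rule and (1) give
$$S(T,T)\le\varepsilon^2/10+r\varepsilon/100+r^2/8 .$$
Either $r\le\varepsilon/100$, or $r=\|\Delta(T)\|$ and (1) gives $S(T,T)\ge7r^2/8-\varepsilon^2/20$. In both cases $r\le\varepsilon/2$, so $S(T,T)<\varepsilon^2/2$. ∎

### 3.3 Joint behavior of the sampling errors

Condition on the weights. Define the tables and their errors by
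$$R_0=Q,\quad R_T=PT,\qquad \xi_0^i=\hat Q_i-Q,\quad\xi_T^i=(\hat P_i-P)T .$$
Then
$$S(T,T')=\langle\Delta(T)+\xi^1_0-\xi^1_T,\ \Delta(T')+\xi^2_0-\xi^2_{T'}\rangle.\tag{2}$$
So (1) requires bounds on four linear terms and four quadratic terms.

An *index* $j$ is either $0$ or a map $\tau$. For each index, the entries of $n(R_j+\xi_j^i)$ are independent Poisson counts.

Fix $L\ge\log(abc/\alpha)$ and numbers $m_x\ge16L$, and put
$$\kappa=\max_{x,z}w_{xz}m_x/n^2 .$$
Call $j$ *tame* if, in every cell $(x,z)$, its two counts and their mean are at most $m_x$.

**Lemma 4.** *Let $\Pi$ be a fixed orthogonal projection for $\langle\cdot,\cdot\rangle$, with diagonal entries $\pi_{xz}$. With probability at least $1-\alpha/4$, all tame $j,j'$ and $i=1,2$ satisfy*
$$\|\Pi\xi_j^i\|^2\le C\Big(\frac1n\sum\pi wR_j+b\kappa L^2\Big),\tag{3}$$
$$|\langle\xi_j^1,\xi_{j'}^2\rangle|\le C\Big(\frac1n\Big(bL\sum w^2R_jR_{j'}\Big)^{1/2}+b\kappa L^2\Big).\tag{4}$$
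*Here products are entrywise and sums run over cells.*

*Proof.* Fix $i$, an index whose means are at most $m_x$, a linear map $A$, and $t\ge1$. Write $\xi=\xi_j^i$. We first show that, outside an event of probability $Ce^{-t}$, either some count exceeds $m_x$ or
$$\|A\xi\|\le(\mathbb E\|A\xi\|^2)^{1/2}+C\|A\|_{\rm op}\sqrt{\kappa Lt}.\tag{5}$$

Put $\zeta_{xz}=n\xi_{xz}/\sqrt{m_x}$. The map $\zeta\mapsto A\xi$ has norm at most $\|A\|_{\rm op}\sqrt\kappa$ with respect to the Euclidean norm $|\zeta|$. We have $\mathbb E\zeta_{xz}^4\le4$, and by (B),
$$\Pr(|\zeta_{xz}|>u)\le2e^{-u^2/3}\qquad(u\le\sqrt{m_x}).$$

Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ keeps the entries of absolute value at most $4\sqrt L$. Cauchy–Schwarz gives $\mathbb E|\zeta''|^2\le Cac\,e^{-2L}\le C$. Hence (T) bounds the contribution of $\zeta'$ by the right side of (5).

Integrating the tail bound gives
$$\mathbb E\exp\big((\zeta''_{xz})^2\,\mathbf 1\{|\zeta_{xz}|\le\sqrt{m_x}\}/6\big)\le1+Ce^{-2L}.$$
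All these indicators equal one when no count exceeds $m_x$. In that case, independence and Markov's inequality give $|\zeta''|^2\le6t$ outside probability $Ce^{-t}$. This proves (5).

Now take $t=CbL$, which permits a union bound over all $(c^b+1)^2$ pairs of indices. The choice $A=\Pi$ gives (3).

For (4), condition on subsample 2 and apply (B) with coefficients $w\xi_{j'}^2/n$. If $j'$ is tame, these are at most $\kappa$ in absolute value. The variance is $\|A\xi^2_{j'}\|^2$, where $A$ multiplies entries by $(wR_j/n)^{1/2}$. For this map,
$$\|A\|_{\rm op}^2\le\kappa,\qquad\mathbb E\|A\xi_{j'}^2\|^2=n^{-2}\sum w^2R_jR_{j'} .$$
Bounding the variance by (5) yields (4). ∎

To pass from maps to stochastic matrices, we *round* $T$: each $\tau(y)$ is drawn independently from row $y$ of $T$. Averaging over the rounding gives $R_T=\mathbb E_\tau R_\tau$ and $\xi_T^i=\mathbb E_\tau\xi_\tau^i$. If every index is tame, Jensen's inequality extends (3) and (4) to all stochastic matrices. In (4), the two matrices are rounded independently.

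### 3.4 Choice of the weights

*Proof of Theorem 1, part 1, for $a>b$.* Let $L=\log(abc/\alpha)$ and $n=\lceil CNL^2\rceil$, and let $\mathcal K$ contain all stochastic matrices. Let $\hat p_x$ be the row sums of $\hat Q_0$. Set
$$\beta=1+\frac{acL}{n},\qquad v_x=\frac{1/a+\hat p_x}{c},\qquad\frac1{w_{xz}}=v_x+\frac{(\hat Q_0)_{xz}}{\beta}.$$
Since $\sum1/w\le5$, Cauchy–Schwarz gives $\|\Delta(T)\|^2\ge4\delta^2/5$ for every $T$. Under $\mathcal H_0$, some $T^*$ has $\Delta(T^*)=0$. By Lemma 3, it suffices to prove (1).

Take $m_x=2np_x+16L$. Chernoff bounds show that the following hold outside probability $\alpha/4$:

- $p_x\le2\hat p_x+CL/n$ for all $x$;
- $Q\le2\hat Q_0+CL/n$ entrywise;
- the total count of each row $x$ in subsamples 1 and 2 is at most $m_x$.

On this event every index is tame, and
$$wQ\le C\beta,\qquad\|Q\|^2\le C\beta,\qquad p_x/v_x\le Cn\kappa_0,\qquad\kappa\le C\kappa_0,\tag{6}$$
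where $\kappa_0=c/n+acL/n^2$. Put
$$\rho=b\kappa_0L^2+\sqrt{abcL\beta}/n .$$
A large enough constant in $n$ makes $\rho/\varepsilon^2$ as small as we wish.

*Quadratic terms.* Let $R,R'\in\{Q,PT,PT'\}$. Each has norm at most $C\sqrt\beta+r$, so $\sum w^2RR'\le Cac(\beta+r^2)$. By (4), each quadratic term in (2) is at most $C(\rho+r\sqrt\rho)$ in absolute value.

*Linear terms.* Let $V\subset\mathbb R^a$ be the column space of $P$. Let $\Pi$ project onto the span of $Q$ and of all arrays whose columns lie in $V$. Every $\Delta(T)$ lies in the range of $\Pi$. We must bound the sum in (3).

For a positive vector $u$, let $\ell_x(u)$ be the diagonal entries of the projection onto $V$ for the inner product $\sum f_xg_x/u_x$. They lie in $[0,1]$ and sum to $\dim V\le b$. Moreover,
$$u_x\ell_x(u)=\sup_{f\in V\setminus\{0\}}\frac{f_x^2}{\sum_{x'}f_{x'}^2/u_{x'}},$$
which is nondecreasing in $u$. Thus $u\ge v$ implies $\ell_x(u)\ge\ell_x(v)v_x/u_x$. Since the two diagonals have the same sum,
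$$\sum_x(\ell_x(u)-\ell_x(v))_+=\sum_x(\ell_x(v)-\ell_x(u))_+\le\sum_x\ell_x(v)\frac{u_x-v_x}{v_x}.$$

Apply this to each column $u=1/w_{\cdot z}$, and write $e_{xz}=(\ell_x(u)-\ell_x(v))_+$. Summing over $z$ gives
$$\sum_{x,z}e_{xz}\le\sum_x\ell_x(v)\frac{\hat p_x}{\beta v_x}\le\frac{bc}{\beta}.\tag{7}$$

The extra direction $Q$ adds nonnegative diagonal entries of total at most one. For $R\in\{Q,PT,PT'\}$, (6), (7) and Cauchy–Schwarz now give
$$\begin{aligned}
\sum\pi wR&\le Cn\kappa_0+\sum_x\ell_x(v)\frac{p_x}{v_x}+\sum ewQ+\sum ew|R-Q|\\
&\le Cnb\kappa_0+Cbc+r\,(ac\cdot bc/\beta)^{1/2}\\
&\le Cn(\rho+r\sqrt\rho).
\end{aligned}$$
The last line uses $ac/\beta\le n$. By (3), each linear term in (2) is at most $Cr(\rho+r\sqrt\rho)^{1/2}$ in absolute value.

By Young's inequality, the eight terms total at most $r^2/8+C\rho$. This proves (1). ∎

## 4 A test of relative dependency for continuous variables

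Fix dimensions $d_X,d_Y,d_Z\ge1$, an exponent $0<s\le1$, and $\Lambda\ge2$. The model consists of the laws on $[0,1]^{d_X+d_Y+d_Z}$ for which $(X,Y)$ and $(X,Z)$ have densities $p$ and $q$ that

- take values in $[1/\Lambda,\Lambda]$, and
- are $s$-Hölder with constant $\Lambda$ for the maximum norm.

Put $d=\min(d_X,d_Y)$ and
$$\vartheta=\frac{2d}{2s+d},\qquad d_*=\max\Big\{d_Y,\ d_Z+s\vartheta,\ \frac{d_X+d_Y+d_Z}{2}\Big\}.$$

**Theorem 5.** *There are $C,\varepsilon_0>0$, depending only on the model parameters, such that the following holds in this model for $0<\varepsilon\le\varepsilon_0$.*

1. *For $0<\alpha\le1/3$, a polynomial-time test using at most $C\varepsilon^{-2-d_*/s}\log^3(1/(\alpha\varepsilon))$ observations has both error probabilities at most $\alpha$.*
2. *$n^*(\varepsilon)\ge\varepsilon^{-2-d_*/s}/\log^C(1/\varepsilon)$.*

Part 2 is proved in Appendix A.3.

*Proof of part 1.* Cut each cube into cells of side $h$, where $1/h$ is the least integer with $\Lambda^3h^s\le\varepsilon/100$. Let $P,Q$ be the resulting tables, so that $(a,b,c)=(h^{-d_X},h^{-d_Y},h^{-d_Z})$. Take
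$$w\equiv ac,\qquad L=\log\frac{abc}{\alpha\varepsilon},\qquad n=\Big\lceil CL^3\,\frac{b+c\varepsilon^{-\vartheta}+\sqrt{abc}}{\varepsilon^2}\Big\rceil,$$
$$m_x\equiv m=C_1L\Big(\frac n{ab}+\frac n{ac}+L\Big).$$
The constant $C_1$ is chosen first, and then the constant in $n$. Run Algorithm 1 on the polytope $\mathcal K$ of stochastic matrices satisfying
$$\sum_yT_{yz}\le\Lambda^2b/c\quad\text{for all }z,\qquad n\hat P_iT\le m/2\quad\text{entrywise, }i=1,2.\tag{8}$$
On $\mathcal K$ we have $R_T\le\Lambda^3/(ac)$.

*Discretization.* A stochastic matrix defines a Markov kernel whose output is uniform within each cell. The densities are within $\Lambda h^s$ of their cell averages. So under $\mathcal H_1$, every $T$ satisfies
$$\|\Delta(T)\|\ge\|\Delta(T)\|_1\ge2\varepsilon-2\Lambda h^s\ge\varepsilon .$$

Under $\mathcal H_0$, average the garbling over each $Y$-cell with respect to Lebesgue measure, obtaining a matrix $T^*$. The bounds on the densities give the first constraint in (8). They also give $|\Delta(T^*)|\le\Lambda^3h^s/(ac)$ entrywise, so $\|\Delta(T^*)\|\le\varepsilon/100$. By (B), the second constraint holds for $T^*$ outside probability $\alpha/8$. It remains to prove (1).

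*Quadratic terms.* Outside probability $\alpha/8$, the index $0$ is tame and all entries of $n\hat P_i$ are at most $C(n/(ab)+L)$.

Fix such data and round any $T\in\mathcal K$. Each entry of $n\hat P_i\tau$ or $nP\tau$ is then a sum of independent nonnegative terms obeying this bound, with total mean at most $m/2$. By Chernoff's inequality, $\tau$ is tame except with rounding probability $e^{-20L}$, provided that $C_1$ is large.

Any pair of indices satisfies $|\langle\xi^1_j,\xi^2_{j'}\rangle|\le9ac$, so the exceptional roundings contribute at most $\varepsilon^3$. Averaging (4) therefore bounds each quadratic term by
$$C\Big(\frac{\sqrt{abcL}}{n}+\frac{(b+c)L^3}{n}+\frac{abcL^4}{n^2}\Big)+\varepsilon^3\le\frac{\varepsilon^2}{200}.$$

*A covering bound.* Let $\mathcal F$ be the set of arrays $ac\,\Delta(T)$, where $T$ obeys the first constraint in (8). This set is deterministic and uniformly bounded. We claim that, for $10^{-5}\varepsilon^2\le\eta\le\varepsilon$, it has an $\eta$-net in the maximum norm with log-cardinality at most
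$$CcL^2\eta^{-\vartheta}.\tag{9}$$

Each column of $acPT$ is a nonnegative combination of columns of $abP$, with total weight at most $\Lambda^2$. Take whichever of $X,Y$ has dimension $d$, and group its cells into at most $Ck$ boxes, with $k=\lceil\eta^{-\vartheta}\rceil$. This can be done so that each box is a single cell or has diameter at most $Ck^{-1/d}$. Averaging over the boxes splits $abP$ into a coarse part and a remainder whose entries are at most $Ck^{-s/d}$.

A combination of coarse columns is determined by $Ck$ bounded numbers. These combinations have a net of log-cardinality $CkL$.

For the remainder, sample columns according to the weights, adding a zero column if the weights total less than $\Lambda^2$. By Hoeffding's inequality and a union bound over the $a$ entries, some average of $CLk^{-2s/d}\eta^{-2}\le CLk$ sampled columns, multiplied by $\Lambda^2$, is within $\eta/2$ of the combination. There are at most $(b+1)^{CLk}$ such averages. Taking the product over the $c$ columns proves (9).

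*Linear terms.* Consider a fixed family of at most $e^{t/2}$ arrays, with $t\ge CbL$. Apply (B) to each array $f$ and each index, and then round. Outside probability $e^{-t/4}$,
$$\Big|\sum f\xi_T^i\Big|\le C\Big(\frac{t}{n}\cdot\frac{\sum f^2}{ac}\Big)^{1/2}+\frac{t\|f\|_\infty}{n}\tag{10}$$
for all these $f$ and all $T\in\mathcal K$. The same holds for $\xi_0^i$.

Use the nets at scales $\eta_l=2^{-l}\varepsilon$, stopping at the first scale below $\varepsilon^2/10^4$. Put $t_l=CL^2(b+c\eta_l^{-\vartheta})$. Since $\vartheta<2$, we have $t_l\le n$ at every scale and $\sum_l\eta_l\sqrt{t_l}\le C\varepsilon\sqrt{t_0}$.

Apply (10) to the first net, and to the differences between successive approximations. Bound the last remainder using $\|\xi\|_1\le3$. Each linear term in (2) is then at most
$$C(r+\varepsilon)\sqrt{t_0/n}+Ct_0/n+3\varepsilon^2/10^4 .$$
The constant in $n$ makes $t_0/(n\varepsilon^2)$ as small as needed. Together with the quadratic bound, this gives (1), and Lemma 3 completes the proof. ∎

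## 5 Relation to the HSIC and MMD tests

For fixed $T$ and fixed weights, $S(T,T)$ is an unbiased estimate of a squared maximum mean discrepancy (MMD). It compares the laws of $(X,Z)$ and $(X,T(Y))$ under the kernel $w_{xz}\mathbf 1\{(x,z)=(x',z')\}$. If $Y$ is constant and $T$ is the law of $Z$, it is a weighted HSIC. Our test thus takes a single discrepancy and minimizes it over transformations of $Y$. The kernel affects the power of the test, but it plays no part in the hypothesis.

Bounliphone et al. also compare a design that shares the source sample between the targets with one that splits it. Our upper bounds never use the pairing of $Y$ with $Z$, so they hold for separate samples of $(X,Y)$ and $(X,Z)$. Our lower bounds hold for jointly observed triples. Wherever the bounds match, joint observation therefore improves the worst-case sample complexity by at most logarithmic factors.

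## 6 Conclusion

We have determined, up to logarithmic factors, the sample complexity of testing the Blackwell order in two models. The first contains all laws on finite alphabets with $b\ge\min(a,c)$. The second contains Hölder densities of order $s\le1$ that are bounded above and below. Polynomial-time tests attain the rates in both.

Three questions remain open: the sharp bound when $Y$ has strictly the smallest alphabet, smoothness above one, and the exact logarithmic factors. Our continuous test assumes that $s$ and $\Lambda$ are known. We have not optimized the constants or evaluated the tests numerically.

## Appendix A. Detailed Derivations of the Lower Bounds

### A.1 Two priors with matching moments

**Lemma 6.** *For each integer $D\ge1$ there are $1\le M\le CD^2$ and probability measures $\nu_0$ on $[0,M]$ and $\nu_1$ on $\{-1\}\cup[0,M]$ with the following properties. Their first $D$ moments agree, their mean is at most $2$, and $\nu_1\{-1\}\ge1-10^{-5}$.*

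*Proof.* Let $K=2\cdot10^5$ and $M=K+4(K+1)D^2$. Let $u_0,\dots,u_D$ be the Chebyshev extrema in $[K,M]$, and let $l_i$ be their Lagrange weights for evaluation at $-1$. These weights alternate in sign, so
$$\sum|l_i|=\cosh\big(D\operatorname{arcosh}(1+1/(2D^2))\big)\le\cosh1<2 .$$
Put $\beta_i=l_i/u_i$, so that $\sum|\beta_i|\le10^{-5}$. For a polynomial $f$ of degree at most $D$, interpolating $(f(u)-f(0))/u$ gives
$$f(-1)+\sum\beta_i^+f(u_i)=\Big(1+\sum\beta_i\Big)f(0)+\sum\beta_i^-f(u_i).$$
After division by $1+\sum\beta_i^+$, the left side defines $\nu_1$ and the right side defines $\nu_0$. The mean is at most $\sum|l_i|$. ∎

**Lemma 7.** *Let the data depend on $m$ independent parameters, all drawn from one of two priors on $[-M,M]$ whose first $D$ moments agree. Suppose that, with the other parameters fixed, the density of the data is pointwise entire in each parameter. Suppose also that its $L^1$ norm is at most $C_0$ on the complex disc of radius $2M$. Then the two laws of the data are within $mC_02^{-D}$ in total variation.*

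*Proof.* By Cauchy's formula, the $k$th Taylor coefficient has $L^1$ norm at most $C_0(2M)^{-k}$. Change the prior of one parameter at a time. The terms with $k\le D$ cancel, and the others contribute at most $C_02^{-D}$ per parameter. ∎

We take $D=\lceil C\log(abc)\rceil$ in A.2 and $D=\lceil C\log(1/\varepsilon)\rceil$ in A.3, so that this distance is at most $0.01$.

To check the norm condition we use second moments. For a Poisson process with intensity $\mu$ and a complex perturbation $f$, the likelihood ratio $\mathcal L_f=e^{-\int f}\prod(1+f/\mu)$ satisfies
$$\mathbb E\,\mathcal L_f\overline{\mathcal L_g}=\exp\int f\bar g/\mu.\tag{11}$$

In each construction, one prior produces a law in $\mathcal H_0$ with probability at least $0.9$. The other produces a law in $\mathcal H_1$ with probability at least $0.9$. The data will allow us to simulate a Poisson number of triples with mean at least some $W$. If $W\ge400$, this number is at least $W/2$ with probability $0.99$.

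A test with errors at most $1/3$ on $W/2$ triples would then accept with probability at least $0.59$ under the first prior, and at most $0.41$ under the second. This contradicts Lemma 7. Hence $n^*\ge W/C$, and this bound is trivial when $W<400$.

### A.2 Proof of Theorem 1, part 2

It is enough to construct alternatives with $\delta\ge\varepsilon/C$ and then rescale $\varepsilon$.

Each alphabet consists of signed pairs and one extra symbol $*$. Let $a'=\lfloor(a-1)/2\rfloor$ be the number of pairs for $X$, and define $b',c'$ likewise.

A *tile* has labels $(i,k,j)$ and eight masses $y(\sigma,\omega)$ and $z(\sigma,\omega)$, with $\sigma,\omega\in\{\pm1\}$. It places
$$y(\sigma,\omega)\ \text{ on }\ ((i,\sigma),(k,\omega),*),\qquad z(\sigma,\omega)\ \text{ on }\ ((i,\sigma),*,(j,\omega)).$$
In every tile, $\sum_\omega y(\sigma,\omega)=\sum_\omega z(\sigma,\omega)$, and this sum does not depend on $\sigma$.

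We add up the tiles and place mass $W=\mu\cdot(\text{number of tiles})$ on $(*,*,*)$, where $\mu$ is specified below. Normalizing gives the law of $(X,Y,Z)$. The data are Poisson counts with the unnormalized masses as means, reported separately for each tile.

The expected total mass will be at most $CW$. So the total lies in $[W,CW]$ with probability $0.99$. For $\mathcal H_1$ it therefore suffices that the unnormalized tables satisfy $\|Q-PT\|_1\ge\varepsilon W/C$ for all $T$. The two $*$ columns are equal, and our garblings send $*$ to $*$.

Suppose that $|P_{(i,+),y}-P_{(i,-),y}|\le\rho\,(P_{(i,+),y}+P_{(i,-),y})$ for all $i,y$, with $\rho\le1$. The same then holds for $PT$. Consequently
$$\|Q-PT\|_1\ge\frac12\sum_{i,z}\Big(|Q_{(i,+),z}-Q_{(i,-),z}|-\rho\,(Q_{(i,+),z}+Q_{(i,-),z})\Big)_+ .\tag{12}$$

Under $\nu_1$, Markov's inequality shows that at least half of the parameters equal $-1$ with probability above $0.99$.

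**The term $c\min(a,b)/\varepsilon^2$.** Use one tile $(i,i,j)$ for each $i\le\min(a',b')$ and $j\le c'$. Give it its own parameter $u=u_{ij}$, and masses
$$y=\mu(2+\varepsilon u)(1+\sigma\omega/2),\qquad z=\mu(2+\varepsilon u+\sigma\omega),\qquad\mu=(\varepsilon M)^{-2}.$$

Under $\nu_0$, the following is a garbling. Given $Y=(i,\omega)$, choose $j$ with probability proportional to $2+\varepsilon u_{ij}$. Then multiply $\omega$ by a random sign of mean $2/(2+\varepsilon u_{ij})$.

Under $\nu_1$, each tile with $u=-1$ contributes $\mu\varepsilon$ to (12), with $\rho=1/2$.

By (11), the norm in Lemma 7 is at most $\exp(C\mu\varepsilon^2M^2)\le C$. Hence $n^*\ge c\min(a,b)/(C\varepsilon^2M^2)$.

**The term $b/\varepsilon^2$.** Use tiles $(1,k,1)$ for $k\le b'$, with the same $\mu$ and
$$y=\mu(1+\varepsilon u_k\mathbf 1\{\sigma=\omega\}),\qquad z=y+\mu\varepsilon\sigma\omega/2 .$$
The signed sum $\sum\sigma\omega\,Q_{(1,\sigma),(1,\omega)}$ equals $2\mu\varepsilon\sum(u_k+1)$, which is nonnegative. The largest such sum for a table $PT$ is $2\mu\varepsilon\sum|u_k|$. It is attained by reversing $\omega$ whenever $u_k<0$.

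Here $\nu_1$ gives the null. If at least half of the $u_k$ equal $-1$, then $\sum|u_k|\ge\sum(u_k+1)$. The sign reversal, followed by multiplication by an independent sign of suitable mean, then reproduces $Q$.

Under $\nu_0$, the two signed sums differ by at least $2\mu\varepsilon b'$ for every $T$. The norm bound is as before. Hence $n^*\ge b/(C\varepsilon^2M^2)$.

**The two remaining terms.** If $a\le b$, they are at most $(ac+b)/\varepsilon^2$, and the proof is complete. So assume $b\ge c$, and put
$$K=\lfloor b'/c'\rfloor,\qquad A=\lfloor a'/K\rfloor .$$
If $A=0$, then $ac\le Cb$, and the term $b/\varepsilon^2$ dominates both. Otherwise $Kc'\asymp b$ and $A\asymp ac/b$.

For each $k\le K$ and $j\le c'$, form a block of $A$ tiles with labels $((k,i),(k,j),j)$, $i\le A$. The tiles of a block share one parameter $u$. Put
$$\rho=\min(1/2,\varepsilon M),\qquad\psi=\rho-\varepsilon u,\qquad\lambda=\begin{cases}1&\text{if }\varepsilon M\le1/2,\\2+u&\text{otherwise.}\end{cases}$$

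Given $u$, the tiles are independent. With probability $\pi\in\{0,\mu\}$, where $\pi\le0.01$, a tile is *heavy* and all eight masses equal $1$. A tile that is not heavy is zero with probability $1-\lambda^{-2}$. Otherwise, with an unobserved fair sign $v$, its masses are
$$y=\mu\lambda^2(1+\sigma\omega v\rho),\qquad z=\mu\lambda(\lambda+\sigma\omega v\psi).$$
All masses are nonnegative, and the expected mass of a tile is at most $16\mu$.

For $u\in[0,M]$ we have $|\psi|\le\rho\lambda$. So under $\nu_0$, a garbling is obtained by sending the label $(k,j)$ to $j$ and multiplying $\omega$ by a sign of mean $\psi/(\rho\lambda)$.

For $u=-1$ we have $\lambda=1$ and $\psi=\rho+\varepsilon$. Each such tile that is not heavy contributes $2\mu\varepsilon$ to (12). Under $\nu_1$, these make up at least half of the tiles with probability above $0.97$.

It remains to check Lemma 7. Let $g_u$ be the mass function of the eight counts of a tile that is not heavy. Let $f_\mu$ be that of eight independent Poisson$(\mu)$ counts. We claim that $g_u$ is entire in $u$. We also claim that, if $|u|\le2M$ and $\mu\varepsilon^2M^6$ is below a small absolute constant,
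$$\sum\frac{|g_u-f_\mu|^2}{f_\mu}\le C\mu^2\varepsilon^4M^{12},\qquad\sum\frac{|g_u-f_\mu|^2}{f_1}\le C\mu^4\varepsilon^4M^{12}.\tag{13}$$
The second bound is asserted only for $\mu\le1$.

First suppose $\varepsilon M\le1/2$. The eight means are $\mu(1+v\theta_l)$, with $\theta_l$ affine in $u$, $\sum\theta_l=0$ and $|\theta_l|\le3\varepsilon M$. By (11), the first sum equals $\cosh(\mu\sum|\theta_l|^2)-1$, which gives the first bound. Moreover, $g_u=f_\mu$ when the total count is at most one, and $f_\mu/f_1\le e^8\mu^2$ otherwise. This gives the second bound.

Now suppose $\varepsilon M>1/2$. Put $B=24M^2$, so that $\mu B^2\le1$. The means are $\mu\lambda(\lambda+v\theta_l)$, with $\sum\theta_l=0$, $|\theta_l|\le2M$ and $|\lambda|\le4M$. For a count vector $\mathbf k\ne0$,
$$g_u(\mathbf k)=e^{-8\mu\lambda^2}\frac{\mu^{|\mathbf k|}}{\mathbf k!}\,G_{\mathbf k},\qquad G_{\mathbf k}=\lambda^{|\mathbf k|-2}\,\mathbb E_v\prod_l(\lambda+v\theta_l)^{k_l}.$$
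If $|\mathbf k|=1$, then $G_{\mathbf k}=1$. If $|\mathbf k|\ge2$, it is a polynomial in $u$ bounded by $B^{|\mathbf k|}$. Also, $g_u(0)=1+(e^{-8\mu\lambda^2}-1)/\lambda^2$ is entire. It follows that
$$|g_u(\mathbf k)-f_\mu(\mathbf k)|\le\begin{cases}C(\mu B)^2&|\mathbf k|\le1,\\C(\mu B)^{|\mathbf k|}/\mathbf k!&|\mathbf k|\ge2.\end{cases}$$
The two sums in (13) are thus at most $C\mu^2B^4$ and $C\mu^4B^4$. Since $B^4\le C\varepsilon^4M^{12}$ in this case, (13) follows.

Use $\pi f_1+(1-\pi)f_\mu$ as the reference law of a tile. Because $\sum g_u=1$, Cauchy–Schwarz bounds the $L^1$ norm for a block by
$$(1+C\mu^2\varepsilon^4M^{12})^{A/2}\quad\text{if }\pi=0,\qquad(1+C\mu^3\varepsilon^4M^{12})^{A/2}\quad\text{if }\pi=\mu .$$

Take $\pi=0$ and $\mu=1/(CA^{1/2}\varepsilon^2M^6)$. The norm is bounded, and
$$W=Kc'A\mu\ge\frac{\sqrt{abc}}{C\varepsilon^2M^6}.$$
If $A\varepsilon^4\ge1$, also take $\pi=\mu=1/(CA^{1/3}\varepsilon^{4/3}M^6)$. The norm is again bounded, and
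$$W\ge\frac{(a^2bc^2)^{1/3}}{C\varepsilon^{4/3}M^6}.$$
If $A\varepsilon^4<1$, the first of these two bounds implies the second. Since $M\le C\log^2(abc)$, the proof is complete. ∎

### A.3 Proof of Theorem 5, part 2

On a cube of any dimension $e$ there is a Lipschitz function that vanishes on the boundary and is uniformly distributed on $[-1,1]$. To construct it, identify each half of the cube affinely with $[-1,1]^e$, and use $\pm(1-\|\cdot\|_\infty^e)$ on the two halves.

Cut the three cubes into regular grids of $A$, $B$ and $J$ cells. Let $\phi_i,\chi_k,\psi_j$ be the rescaled copies of these functions on the cells. Consider
$$p=1+\sum U_{ik}\phi_i(x)\chi_k(y),\qquad q=1+\sum V_{ij}\phi_i(x)\psi_j(z).$$
Such a density meets the model conditions if its cells have side at least $h$ and its coefficients are at most $h^s/C$ in absolute value.

We use the joint density $p+q-1$. It is an equal mixture of $2p-1$, with an independent uniform $Z$, and $2q-1$, with an independent uniform $Y$. We therefore let the data be two independent Poisson processes with intensities $W(2p-1)$ and $W(2q-1)$.

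*A criterion for $\mathcal H_0$.* Let $\pi$ be a law on $[B]\times[J]$ with uniform marginals. Suppose that the columns of $V$ satisfy
$$V_j=J\sum_k\omega_{kj}U_k,\qquad|\omega_{kj}|\le\pi_{kj}.\tag{14}$$
Then $Z$ is a garbling of $Y$, as follows. Read the cell $k$ and the value $t=\chi_k(Y)$. Choose $j$ with probability $B\pi_{kj}$, and multiply $t$ by a sign of mean $\omega_{kj}/\pi_{kj}$. Finally, draw a uniform point of cell $j$, conditioned on $\psi_j$ taking the resulting value.

*A criterion for $\mathcal H_1$.* Write $(f,g)=A^{-1}\sum_if_ig_i$ and $\Psi_\lambda(r)=\int_0^1(t|r|-\lambda)_+\,dt$. For $F_1,\dots,F_J\in[-1,1]^A$ and $\lambda\in[0,1]$,
$$4\delta\ge\frac1J\sum_j\Psi_\lambda\big((F_j,V_j)\big)-\frac1B\sum_k\max_j\Psi_\lambda\big((F_j,U_k)\big).\tag{15}$$
To see this, allow one action with payoff zero, and actions $(j,\pm)$ with payoff $\pm F_{ij}\operatorname{sgn}\phi_i(x)-\lambda/2$ on cell $i$. An observer of $Z$ earns at least half of the first average. An observer of $Y$ earns at most half of the second. The payoffs lie in an interval of length 2.

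We also use parameters $\theta=\pm\sqrt{1+u}$ with a fair sign. Their first $D$ moments agree under the two priors, and $|\theta|\le M$. Under $\nu_0$, $|\theta|\ge1$. Under $\nu_1$, Cauchy–Schwarz gives $\mathbb E|\theta|\le(3\cdot10^{-5})^{1/2}<0.01$.

Below, $\approx$ denotes equality up to powers of $\log(1/\varepsilon)$.

**The exponents $d_Y$ and $(d_X+d_Y+d_Z)/2$.** Put $\gamma=C\varepsilon M^2$. Use a common side $h$, with $h^s$ a large constant multiple of $\gamma M$, up to rounding. Divide the cells of each target into $G=\min(B,J)$ equal groups. Give each group $g$ an independent, unobserved, uniform vector $v^g\in\{\pm1\}^A$.

- If $B\ge J$, take $U_k=\gamma\theta_kv^{g(k)}$ and $V_j=\gamma v^j$. Under $\nu_0$, (14) holds with $\pi_{kj}=\mathbf 1\{g(k)=j\}/B$ and $\omega_{kj}=\pi_{kj}/\theta_k$. Under $\nu_1$, the average of the $|\theta_k|$ is at most $1/2$ with probability $0.98$. Then (15), with $F_j=v^j$ and $\lambda=0$, gives $\delta\ge\gamma/16\ge\varepsilon$.

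- If $B<J$, take $U_k=\gamma v^k$ and $V_j=\gamma(1-u_j/M)v^{g(j)}$. Under $\nu_0$, (14) holds with $\pi_{kj}=\mathbf 1\{g(j)=k\}/J$ and $\omega_{kj}=(1-u_j/M)\pi_{kj}$. Under $\nu_1$, at least half of the $u_j$ equal $-1$ with probability $0.99$. Then (15), with $F_j=v^{g(j)}$ and $\lambda=\gamma$, gives $\delta\ge\gamma/(32M^2)\ge\varepsilon$.

To check Lemma 7, fix all parameters but one. The data in its group split into $A$ independent parts, one for each $X$-cell. Each part has one hidden sign.

Within a part, let $\mathcal L_\pm$ be the likelihood ratios, against constant intensity, for the target cell that carries the free parameter. Let $h_\pm$ be the densities of the rest of the part. Put
$$\kappa_1=\frac{CW(\gamma M)^2}{A\max(B,J)},\qquad\kappa_2=\frac{CW(\gamma M)^2}{A\min(B,J)} .$$
On the disc of radius $2M$, the exponent in (11) for $\mathcal L_\pm$ is at most $\kappa_1$. The Hellinger formula for Poisson processes gives $\int(\sqrt{h_+}-\sqrt{h_-})^2\le\kappa_2$.

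Take constant intensity on that cell, together with $(h_++h_-)/2$, as the reference law. The likelihood ratio of the part is
$$\frac{\mathcal L_++\mathcal L_-}{2}+\frac{\mathcal L_+-\mathcal L_-}{2}\cdot\frac{h_+-h_-}{h_++h_-}.$$
The last factor has mean zero and second moment at most $\min(1,\kappa_2)$. By (11), the ratio has second absolute moment at most
$$\cosh\kappa_1+\min(1,\kappa_2)\sinh\kappa_1 .$$

Choose $W=\max(B,J,\sqrt{ABJ})/(\gamma M)^2$. Then $\kappa_1\le C$ and $A\kappa_1\min(1,\kappa_2)\le C$. Since also $\kappa_1\le\kappa_2$, the product of the $A$ second moments is bounded. Lemma 7 applies. As $h\approx\varepsilon^{1/s}$, this value of $W$ gives both exponents.

**The exponent $d_Z+s\vartheta$.** For $X$ and $Y$, use coarser grids of side $1/m$, where $m$ is a power of two. Put $K=m^d$ and $\gamma=m^{-s}/C$. Let $L=C\log(1/\varepsilon)$, and choose $m$ so that
$$\lambda:=\gamma/\sqrt{KL}\in[16\varepsilon,C\varepsilon].$$
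Then $K\approx\varepsilon^{-\vartheta}$. For $Z$, use a side $h$ with $h^s$ a large constant multiple of $\lambda ML$, so that $J\approx\varepsilon^{-d_Z/s}$.

Both $A$ and $B$ are multiples of $K$. Choose orthonormal Walsh vectors $e_1,\dots,e_K\in\{\pm1\}^A$, and assign each to $B/K$ cells of $Y$. Writing $l(k)$ for the assignment, set
$$U_k=\gamma e_{l(k)},\qquad V_j=\frac{2\gamma}{K}\sum_l\theta_{jl}e_l .$$
The signs of the $\theta_{jl}$ are fair. Hoeffding's inequality therefore gives $\max|V_{ij}|\le2\lambda ML$ with probability $0.99$ under either prior. On this event the law belongs to the model.

Here $\nu_1$ gives the null. Both $K$ and $J$ grow as powers of $1/\varepsilon$. By Hoeffding's inequality, every row and column average of $|\theta_{jl}|$ is at most $1/2$ with probability $0.99$. Put $\omega_{kj}=2\theta_{j,l(k)}/(BJ)$. The marginals of $|\omega|$ are then at most $1/B$ and $1/J$, so $|\omega|$ can be increased to a law with uniform marginals. Thus (14) holds.

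Under $\nu_0$, put $F_j=(KL)^{-1/2}\sum_l\operatorname{sgn}(\theta_{jl})e_l$. With probability $0.99$, all its entries lie in $[-1,1]$ for every $j$. Orthonormality gives $|(F_j,U_k)|=\lambda$ and $(F_j,V_j)\ge2\lambda$. So (15) yields $\delta\ge\lambda/16\ge\varepsilon$.

For all real parameter values, $|V_{ij}|\le2\gamma M\le1/4$, so the intensities are at least $W/2$. For one parameter in the disc of radius $2M$, the exponent in (11) is at most $CW(\gamma M)^2/(K^2J)$. Lemma 7 therefore applies with
$$W=\frac{K^2J}{(\gamma M)^2}\approx\frac{KJ}{\varepsilon^2}\approx\varepsilon^{-2-(d_Z+s\vartheta)/s}.$$
This is the remaining exponent. ∎
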